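# Near-Minimax Fixed-Design Linear Regression under Norm Constraints on the Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online linear regression with square loss and known covariates, the minimax strategy is known to be linear when the labels lie in a box that satisfies a restrictive compatibility condition. We study labels in the unit ball of a general norm, with no condition on the covariates. For every weighted $\ell_p$ ball, boxes included, we give a strategy computed by convex programming whose worst-case regret is within a factor $O(\sqrt{\min\{p,d,\log T\}})$ of minimax, where $d$ is the dimension and $T$ the horizon. We also determine for which $p$ linear strategies suffice. In the worst case over designs and weights, the ratio of the best linear regret to the minimax regret is $1$ for $p\in\{1,2\}$, polynomially large in $T$ for $1<p<2$, and of exact order $\sqrt{\min\{p,\log T\}}$ for $2\le p\le\infty$. For an arbitrary norm, this ratio is at most a constant times the squared type 2 constant. For sign-invariant norms, an explicit max–min formula gives the minimax regret up to factors that depend only on the UMD constant of the norm.

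**Keywords:** online regression, minimax regret, linear strategies, martingale inequalities

## 1. Introduction

In fixed-design online regression, a learner who knows the covariates $x_1,\dots,x_T\in\mathbb R^d$ predicts the labels one at a time (Figure 1). Its performance is measured by the regret

$$\mathcal R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in\mathbb R^d}\sum_{t=1}^T(w^\top x_t-y_t)^2 .$$

Let the label sequence $y$ be confined to the unit ball $\mathcal Y$ of a norm $\|\cdot\|$ on $\mathbb R^T$. We compare

$$\mathcal R^*=\inf_{\text{strategies}}\ \sup_{y\in\mathcal Y}\mathcal R_T\qquad\text{and}\qquad \mathcal R^{\rm lin}=\inf_{\text{linear strategies}}\ \sup_{y\in\mathcal Y}\mathcal R_T .$$

A strategy is *linear* if each $\hat y_t$ is a linear function of $y_1,\dots,y_{t-1}$, with coefficients that may depend arbitrarily on the covariates and on $\mathcal Y$.

> Given: covariates $x_1,\dots,x_T$ and a label set $\mathcal Y$.
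> For $t=1,\dots,T$:
> - The learner announces $\hat y_t$.
> - The adversary chooses $y_t$ so that $y_1,\dots,y_t$ extends to a member of $\mathcal Y$.
> - The learner pays $(\hat y_t-y_t)^2$.
>
> Figure 1: The game with a constraint on the labels.

Bartlett, Koolen, Malek, Takimoto and Warmuth (2015) found a linear strategy, MM, whose regret equals $\sum_t h_ty_t^2$ for certain weights $h_t$ determined by the design. It is minimax on the ellipsoids defined by these weights, and on boxes $|y_t|\le B_t$ that are compatible with the design.

On other label sets MM can be far from optimal. Take $d=1$, $x_t=1$, $B_1=1$ and $B_t=1/T$ for $t>1$. Their equation (2) and Theorem 5 give $h_1=\Omega(1/\log T)$, whereas predicting zero has regret at most $4/T$. This raises three questions about general constraints. What is the minimax regret? Which strategy approaches it? When can that strategy be linear?

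**Outline and our contribution** Our strategies come from one rule. Choose a convex penalty $\Psi$ on label sequences, complete the observed labels in the cheapest way, and predict the next entry of the completion:

$$\hat y_t=z_t,\qquad z\in\operatorname*{argmin}_{z:\ z_s=y_s\text{ for }s<t}\ \Big\{\min_w\sum_{s=1}^T(w^\top x_s-z_s)^2+\Psi(z)\Big\}.\tag{EX}$$

MM is the case $\Psi(z)=\sum_t h_tz_t^2$.

Section 2 treats arbitrary norms. We express $\mathcal R^*$ as a supremum over martingales, and deduce that $\mathcal R^{\rm lin}\le19\tau^2\mathcal R^*$ on every design, where $\tau$ is the Gaussian type 2 constant of the norm.

Section 3 treats norms that are invariant under sign changes. Relaxing the equations that define the MM weights to inequalities gives a convex set $\mathcal H$ of weights. We show that

$$M=\sup_{b\in\mathcal Y}\ \inf_{h\in\mathcal H}\ \sum_t h_tb_t^2\qquad\text{satisfies}\qquad \frac{M}{34\beta}\le\mathcal R^*\le2\beta^2M,$$

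where $\beta$ is the UMD constant of the norm, defined in Section 2. It is bounded independently of $T$ for weighted $\ell_p$ and mixed $\ell_p(\ell_r)$ norms with exponents in $(1,\infty)$. It is $O(\log^2T)$ for every sign-invariant norm that becomes permutation invariant after rescaling the coordinates.

Section 4 treats the balls $\sum_t|y_t/B_t|^p\le1$ with arbitrary weights $B_t>0$, where $p=\infty$ means the box. In the table below, the third column holds for every design and all weights, and the fourth is a supremum over them.

| Constraint | Our strategy | Its worst-case regret $/\ \mathcal R^*$ | Largest $\mathcal R^{\rm lin}/\mathcal R^*$ |
|---|---|---|---|
| $p=1$ | predict zero | $1$ | $1$ |
| $1<p<2$ | (EX), then shrink | at most $276$ | $\Omega\big(T^{(p-1)(2-p)/(2p)}\big)$ |
| $p=2$ | (EX), linear | $1$ | $1$ |
| $2<p\le\infty$ | (EX), linear | $O\big(\sqrt{\min\{p,d,\log T\}}\big)$ | $\Theta\big(\sqrt{\min\{p,\log T\}}\big)$ |

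In particular, a reweighted MM dispenses with the compatibility condition at the cost of a factor $O(\sqrt{\log T})$, and no linear strategy can guarantee a smaller order. We do not obtain an efficient strategy with a universal constant factor for boxes.

### 1.1. Related work

The forecaster of Vovk (2001) and Azoury and Warmuth (2001) is linear. Gaillard et al. (2019) adapted it to known covariates and showed that, for $|y_t|\le B$, the minimax regret on the worst design has leading term $dB^2\ln T$. Qian et al. (2024) recovered the upper bound with design-dependent priors. Malek and Bartlett (2018) and Chen et al. (2026) study covariates that are revealed sequentially. Our benchmark is the minimax regret of each individual design and label set.

The closest analogue is in Gaussian estimation. Donoho, Liu and MacGibbon (1990) showed that linear estimators are nearly minimax over sign-invariant, quadratically convex sets, by reducing to the hardest box inside the set. The form of $M$ follows their idea. Donoho and Johnstone (1994) showed that linear estimators fail for $p<2$, and Juditsky and Nemirovski (2018) treat general observation matrices. In those problems the noise is given and the constraint is on its mean. Here the adversary pays for both noise and mean from one budget, and the answer differs: linear strategies are exactly optimal at $p=1$.

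Our martingale formula is an instance of the minimax duality of Abernethy et al. (2009). The ellipsoid case of Theorem 5 is essentially $H^\infty$ prediction (Hassibi et al., 1999) and is a relative of Arveson's (1975) distance formula. Type 2 plays the role it has in Maurey's (1974) extension theorem. Uniformly convex penalties are standard in online learning (Gentile, 2003; Srebro et al., 2011), and Foster et al. (2017) used UMD inequalities there, in each case for norms on parameters or gradients. Hadamard designs are a familiar obstacle to restricted learners (Warmuth and Vishwanathan, 2005).

### 1.2. The offline problem

Let $X\ne0$ be the matrix with rows $x_t^\top$, let $T\ge2$, and write $|\cdot|$ for the Euclidean norm. The least squares loss is $y^\top Qy$, where $Q=I-X(X^\top X)^\dagger X^\top$. Define

$$E_t=\{v\in\mathbb R^T:v_s=0\text{ for }s<t\},\qquad g_t(v)=v_t^2-v^\top Qv\quad(v\in E_t).$$

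If the adversary adds $\pm v$ to its planned labels on round $t$, with a random sign, then it gains $g_t(v)$ in expected regret. Superscripts index sequences of vectors, and $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs.

**Lemma 1** *Let $v=\sigma e_t+r$ with $r\in E_{t+1}$. Then*

$$g_t(v)=\max_w\ \big\{2\sigma x_t^\top w-|Xw-r|^2\big\}.\tag{1}$$

*Moreover:*

*(a) $g_t(\sigma e_t+\theta r)\ge\theta g_t(v)$ for $\theta\in[0,1]$.*

*(b) If $X^\top\zeta=x_t$, then $g_t(v)\le\sigma^2|\zeta|^2+2\sigma\zeta^\top r$.*

**Proof** For (1), expand $\sigma^2-|\sigma e_t+r-Xw|^2$ using $r_t=0$. For (a), multiply the maximizer in (1) by $\theta$ and use $\theta^2\le\theta$. For (b), write $x_t^\top w=\zeta^\top(Xw-r)+\zeta^\top r$ and complete the square. ■

## 2. Minimax analysis for arbitrary norms

A *label martingale* is a martingale difference sequence $\Delta^1,\dots,\Delta^T$ on a finite probability space, such that $\Delta^t\in E_t$ and $y=\sum_t\Delta^t$ always lies in $\mathcal Y$.

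**Lemma 2** *The minimax regret $\mathcal R^*$ is the supremum of $\mathbb E\sum_tg_t(\Delta^t)$ over label martingales.*

**Proof** Given a label martingale, write $y_t=m_t+\xi_t$ with $m_t=\sum_{s<t}\Delta^s_t$ and $\xi_t=\Delta^t_t$. Both $m_t$ and the earlier labels are determined before step $t$. So every strategy has $\mathbb E(\hat y_t-y_t)^2\ge\mathbb E\xi_t^2$. By orthogonality, $\mathbb E\,y^\top Qy=\sum_t\mathbb E(\Delta^t)^\top Q\Delta^t$. Thus the expected regret is at least $\mathbb E\sum_tg_t(\Delta^t)$.

Conversely, let $c<\mathcal R^*$. We may clip predictions to a compact interval containing all possible labels, and the strategies then form a compact set in the product topology. Hence there is a finite subset of $\mathcal Y$ on which no strategy keeps the regret at most $c$. The minimax theorem gives a distribution on this subset under which every strategy has expected regret at least $c$.

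The game is symmetric under negation, so we may symmetrize this distribution and assume $\mathbb Ey=0$. Then $\Delta^t=\mathbb E[y\mid y_{\le t}]-\mathbb E[y\mid y_{<t}]$ is a label martingale. Predicting the conditional mean has expected regret $\mathbb E\sum_tg_t(\Delta^t)$, which is therefore at least $c$. ■

Since $\mathbb E\,\xi^\top m=0$, the value of a label martingale can also be written as

$$\mathbb E\sum_tg_t(\Delta^t)=\mathbb E\big[|\xi|^2-y^\top Qy\big]=\mathbb E\max_w\big\{2\xi^\top Xw-|Xw-m|^2\big\}.\tag{2}$$

We now turn to the learner. Let $\Psi\ge0$ be convex and differentiable, with Bregman divergence $D_\Psi$, and suppose that $U(z)=z^\top Qz+\Psi(z)$ is coercive. Let $z^t$ minimize $U$ over $y+E_{t+1}$. Then (EX) predicts $z^{t-1}_t$. The increment $v^t=z^t-z^{t-1}$ lies in $E_t$ and has $v^t_t=y_t-z^{t-1}_t$.

**Lemma 3** *For all $y\in\mathbb R^T$,*

$$\sum_t\big[(v^t)^\top Qv^t+D_\Psi(z^t,z^{t-1})\big]\le y^\top Qy+\Psi(y).\tag{3}$$

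*In particular, if $D_\Psi(z+v,z)\ge g_t(v)$ for all $z$, $t$ and $v\in E_t$, then (EX) has regret at most $\Psi(y)$.*

**Proof** The gradient $\nabla U(z^{t-1})$ is orthogonal to $E_t$, so the $t$th summand equals $U(z^t)-U(z^{t-1})$. Sum over $t$, using $z^T=y$ and $U(z^0)\ge0$. Under the extra hypothesis, the $t$th summand is at least $(v^t_t)^2$. ■

Two constants of the norm govern the analysis.

- The *Gaussian type 2 constant* $\tau$ is the least number such that $\mathbb E\|\sum_i\gamma_iu^i\|^2\le\tau^2\sum_i\|u^i\|^2$ for all finite families of vectors, with $\gamma_i$ independent standard normal.
- The *UMD constant* $\beta$ is the least number such that $\mathbb E\|\sum_i\alpha_i\Delta^i\|^2\le\beta^2\,\mathbb E\|\sum_i\Delta^i\|^2$ for all finite martingale difference sequences and all fixed signs $\alpha_i$.

An adversary that fixes its directions before play is described by

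$$G=\max\Big\{\sum_tg_t(v^t):\ v^t\in E_t,\ \ \mathbb E\Big\|\sum_t\epsilon_tv^t\Big\|^2\le1\Big\}.$$

**Theorem 4** *For every design and every norm,*

$$G/12\le\mathcal R^*\le\beta^2G\qquad\text{and}\qquad\mathcal R^{\rm lin}\le\tfrac\pi2\tau^2G\le19\tau^2\mathcal R^*.$$

**Proof** Take $v^t$ attaining $G$. Setting one of them to zero preserves the constraint, so every $g_t(v^t)\ge0$. By Jensen's inequality, $\|v^t\|\le1$. Stop the walk $\sum_t\epsilon_tv^t$ when its norm first exceeds $\sqrt2$. By Doob's inequality, each step is taken with probability at least $1/2$. The stopped walk divided by $1+\sqrt2$ is a label martingale, so $\mathcal R^*\ge G/(2(1+\sqrt2)^2)\ge G/12$.

By homogeneity, every path of a label martingale satisfies $\sum_tg_t(\Delta^t)\le G\,\mathbb E_\epsilon\|\sum_t\epsilon_t\Delta^t\|^2$, with fresh signs $\epsilon_t$. Taking expectations gives $\mathcal R^*\le\beta^2G$.

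A linear strategy is $\hat y=Ay$ with $A$ strictly lower triangular. Its regret is convex in $A$ and linear in $yy^\top$. By the minimax theorem, there is a convex combination $\Sigma=\sum_ip_iu^i(u^i)^\top$, with $u^i\in\mathcal Y$, such that

$$\mathcal R^{\rm lin}=\inf_A\operatorname{tr}\big((I-A)\Sigma(I-A)^\top\big)-\operatorname{tr}(Q\Sigma).$$

Take the Cholesky decomposition $\Sigma=\sum_tv^t(v^t)^\top$, where $v^t\in E_t$ and $v^t=0$ whenever its pivot vanishes. The least linear prediction error on round $t$ is the pivot $(v^t_t)^2$. Therefore

$$\mathcal R^{\rm lin}=\sum_tg_t(v^t)\le G\,\mathbb E\Big\|\sum_t\epsilon_tv^t\Big\|^2\le\frac\pi2G\,\mathbb E\Big\|\sum_t\gamma_tv^t\Big\|^2,$$

where the last step is Jensen's inequality applied to the $|\gamma_t|$. The Gaussian sum has the same law as $\sum_i\gamma_i\sqrt{p_i}\,u^i$, so the last expectation is at most $\tau^2$. ■

For uniformly convex norms, a single random sign is already a good adversary. Let

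$$\rho=\max_t\ \max\{g_t(v):v\in E_t,\ \|v\|\le1\}.$$

Lemma 2 gives $\rho\le\mathcal R^*$. We can compute $\sqrt\rho$ with $T$ convex programs: maximize $a$ subject to $(a^2+v^\top Qv)^{1/2}\le v_t$ and $v\in E_t\cap\mathcal Y$.

**Theorem 5** *Suppose that $\|\cdot\|^2$ is differentiable and $D_{\|\cdot\|^2}(z+v,z)\ge\|v\|^2/\nu$ for all $z,v$. Then (EX) with $\Psi=\nu\rho\|\cdot\|^2$ has regret at most $\nu\rho\|y\|^2$ on every $y$, and so $\rho\le\mathcal R^*\le\nu\rho$. For every centered ellipsoid, $\mathcal R^{\rm lin}=\mathcal R^*=\rho$.*

**Proof** We have $D_\Psi(z+v,z)\ge\rho\|v\|^2\ge g_t(v)$, so Lemma 3 applies. For an ellipsoid, $\nu=1$ and $U$ is a positive definite quadratic form, which makes (EX) linear. ■

The theorem covers, for example, the smoothness constraints $\|Dy\|_p\le1$ with $D$ injective and $1<p\le2$. There one can take $\nu=1/(p-1)$ (Ball et al., 1994).

## 3. Minimax analysis for sign-invariant norms

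Assume now that $\|y\|$ depends only on $|y_1|,\dots,|y_T|$. Such a norm is nondecreasing in each of them. Define

$$\mathcal H=\Big\{h\in\mathbb R_+^T:\ g_t(v)\le\sum_sh_sv_s^2\ \text{ for all }t\text{ and }v\in E_t\Big\},\qquad L(b)=\inf_{h\in\mathcal H}\sum_th_tb_t^2,$$

so that $M=\sup_{b\in\mathcal Y}L(b)$. The set $\mathcal H$ is given by $T$ linear matrix inequalities, and $L(b)$ is the value of a semidefinite program.

### 3.1. The weights and their dual

**Lemma 6** *For $h\in\mathbb R_+^T$, let*

$$P_t=\Big(\sum_{s\le t}x_sx_s^\top+\sum_{s>t}\frac{h_s}{1+h_s}x_sx_s^\top\Big)^\dagger .$$

*Then $h\in\mathcal H$ if and only if $x_t^\top P_tx_t\le h_t$ for all $t$. In that case, the linear strategy*

$$\hat y_t=\frac1{1+h_t}\,x_t^\top P_{t-1}\sum_{s<t}y_sx_s\tag{4}$$

*has regret at most $\sum_th_ty_t^2$ on every $y\in\mathbb R^T$.*

**Proof** The minimum of $(f-z)^2+h_sz^2$ over $z$ is $f^2h_s/(1+h_s)$, attained at $z=f/(1+h_s)$. Together with (1), this gives

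$$\max_{r\in E_{t+1}}\Big\{g_t(\sigma e_t+r)-\sum_{s>t}h_sr_s^2\Big\}=\max_w\big\{2\sigma x_t^\top w-w^\top P_t^\dagger w\big\}=\sigma^2x_t^\top P_tx_t ,$$

which proves the equivalence.

Now take $h\in\mathcal H$ and $\Psi(z)=\sum_sh_sz_s^2$. Since $h_t>0$ whenever $x_t\ne0$, the form $U$ is positive definite. Eliminating $z_t,\dots,z_T$ from (EX) in the same way gives (4), and Lemma 3 bounds its regret. ■

When all $T$ inequalities are equalities, (4) is MM. Slack in them lets the learner regularize more heavily with rounds whose labels must be small.

**Lemma 7** *For every $b\in\mathbb R^T$,*

$$L(b)=\max\Big\{\sum_tg_t(v^t):\ v^t\in E_t,\ \ \sum_t(v^t_s)^2\le b_s^2\text{ for all }s\Big\}.\tag{5}$$

**Proof** The point $h=(2,\dots,2)$ is strictly feasible. By semidefinite duality, $L(b)$ is the maximum of $\sum_t[Z^t_{tt}-\operatorname{tr}(QZ^t)]$ over positive semidefinite $Z^t$ with range in $E_t$ and $\sum_tZ^t_{ss}\le b_s^2$.

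Put $v^t=Z^te_t/\sqrt{Z^t_{tt}}$, or $v^t=0$ if $Z^t_{tt}=0$. The Schur complement $Z^t-v^t(v^t)^\top$ is positive semidefinite and its $(t,t)$ entry is zero. Removing it preserves feasibility and cannot lower the objective. ■

### 3.2. The value of the game

For vectors $v^1,\dots,v^T$, let $S(v)$ be the vector with coordinates $(\sum_t(v^t_s)^2)^{1/2}$. Khintchine's inequality in the form $\mathbb E|\sum_t\epsilon_ta_t|\ge|a|/\sqrt2$ (Szarek, 1976), applied to each coordinate, gives

$$\|S(v)\|\le\sqrt2\ \mathbb E\Big\|\sum_t\epsilon_tv^t\Big\|.\tag{6}$$

Let $\kappa\ge1$ be the best constant in the reverse inequality $\mathbb E\|\sum_t\epsilon_tv^t\|\le\kappa\|S(v)\|$. We have three bounds on it.

- For every sign-invariant norm, $\kappa\le\sqrt{2\ln(2T)}$. Divide each coordinate of the sum by that of $S(v)$, and bound the expected maximum of $2T$ sub-Gaussian variables.
- For weighted $\ell_p$ norms with $p\ge2$, Khintchine's upper inequality gives $\kappa\le\sqrt p$.
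- For every sign-invariant norm, $\kappa\le\sqrt2\beta$. See Lemma 13 in the appendix.

Call $\mathcal Y$ *quadratically convex* if $\{(y_1^2,\dots,y_T^2):y\in\mathcal Y\}$ is convex.

**Theorem 8** *For every design and every sign-invariant norm,*

$$\frac{M}{24\min\{\kappa,\sqrt d\}}\le\mathcal R^*\le2\beta^2M .$$

*If $\mathcal Y$ is also quadratically convex, then for some $h\in\mathcal H$ the strategy (4) has regret at most $M\|y\|^2$ on every $y$. In that case $\mathcal R^*\le\mathcal R^{\rm lin}\le M$.*

The lower bound loses only the first power of $\kappa$. By Lemma 1(a), the adversary can damp the drift of its future labels while keeping the noise in the current one, and its gain falls only linearly.

**Proof** *Upper bounds.* By the definition of $\mathcal H$, any $v^t\in E_t$ satisfy $\sum_tg_t(v^t)\le L(S(v))\le M\|S(v)\|^2$. By (6), $G\le2M$, and Theorem 4 applies.

If $\mathcal Y$ is quadratically convex, the minimax theorem in the variables $h_t$ and $b_t^2$ gives $M=\inf_{h\in\mathcal H}\max_{b\in\mathcal Y}\sum_th_tb_t^2$. The infimum is attained, because $\mathcal H$ is closed and the objective is coercive. Apply Lemma 6 to a minimizer.

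*Lower bound.* Fix $b\in\mathcal Y$ and a maximizer $v^t=\sigma_te_t+r^t$ of (5), with $r^t\in E_{t+1}$. By optimality, each $g_t(v^t)\ge0$. Suppose we have $c\ge1$ and indicators $I_t$, depending only on $\epsilon_1,\dots,\epsilon_{t-1}$, such that

$$\Pr(I_t=1)\ge\tfrac12\qquad\text{and}\qquad\Big\|\sum_tI_t\epsilon_tr^t\Big\|\le c\ \text{ always}.\tag{7}$$

Since $|\sigma_t|\le|b_t|$, the sequence $\Delta^t=\frac12I_t\epsilon_t(\sigma_te_t+r^t/c)$ is a label martingale. Lemmas 2 and 1(a) then give $\mathcal R^*\ge L(b)/(8c)$. We construct the indicators in two ways.

For the first, stop the walk $\sum_t\epsilon_tr^t$ when its norm first exceeds $2\kappa$. As $\|S(r)\|\le\|b\|\le1$, every step has norm at most $1$, and by Doob's inequality the walk is stopped with probability at most $1/2$. So (7) holds with $c=3\kappa$.

For the second, let $w^t$ attain (1) for $v^t$. Hold all the $\sigma_t$ and $w^t$ fixed. Optimality then forces $(r^t_s)_{t<s}$ to be the projection of $(x_s^\top w^t)_{t<s}$ onto the centered Euclidean ball of radius $(b_s^2-\sigma_s^2)^{1/2}$. Hence $r^t_s=\theta_sx_s^\top w^t$ for $t<s$, with $\theta_s$ independent of $t$. Put $N_0=0$ and

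$$I_t=\mathbf 1\{N_{t-1}\le2d\},\qquad N_t=\min\Big\{|a|^2:\ a\in\mathbb R^t,\ \sum_{u\le t}a_uw^u=\sum_{u\le t}I_u\epsilon_uw^u\Big\}.$$

The minimizer $a$ is a fixed orthogonal projection, of rank at most $d$, applied to $(I_u\epsilon_u)_{u\le t}$. These entries are uncorrelated, with second moments at most $1$. So $\mathbb EN_t\le d$, and Markov's inequality gives $\Pr(I_t=1)\ge1/2$.

Moreover $N_t\le N_{t-1}+I_t$, so $N_t\le2d+1\le3d$ throughout. If $a$ attains $N_{s-1}$, then

$$\Big|\sum_{t<s}I_t\epsilon_tr^t_s\Big|=\Big|\sum_{t<s}a_tr^t_s\Big|\le\sqrt{3d}\,|b_s| .$$

Thus (7) holds with $c=\sqrt{3d}$. ■

On a box that satisfies the compatibility condition of Bartlett et al. (2015), $M=\mathcal R^*$, because the MM weights belong to $\mathcal H$.

## 4. Minimax analysis for weighted $p$-norm balls

Fix $B_1,\dots,B_T>0$ and let $\|y\|=(\sum_t|y_t/B_t|^p)^{1/p}$, with the maximum when $p=\infty$. Write $1/p+1/q=1$.

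### 4.1. A strategy for every $p$

**Theorem 9** *The following hold for every design and all weights.*

*(a) For $p=1$, predicting zero is minimax. For $p=2$, the strategy of Theorem 5 is minimax.*

*(b) For $2\le p\le\infty$, let $h$ minimize the $\ell_{p/(p-2)}$ norm of $(h_tB_t^2)_t$ over $\mathcal H$. On $\mathcal Y$, the strategy (4) has regret at most $24\sqrt{\min\{p,d,2\ln(2T)\}}\ \mathcal R^*$.*

*(c) For $1<p<2$, let $z_t$ be the prediction of (EX) with $\Psi=4\rho\|\cdot\|^q$, and let $\mu_t=8\rho/B_t^p$. On $\mathcal Y$, the strategy*

$$\hat y_t=\operatorname{sign}(z_t)\,\big(|z_t|-4\mu_t|z_t|^{p-1}\big)_+$$

*has regret at most $276\rho\le276\,\mathcal R^*$.*

In (b), one convex program is solved and the vectors $P_{t-1}x_t$ are computed before play, and each round then costs $O(d)$. In (c), each round requires one convex minimization in at most $T$ variables. The bounds assume that these programs are solved exactly.

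**Proof** (a) Predicting zero has regret $y^\top(I-Q)y$, which is convex. For $p=1$ it is largest at a vertex $\pm B_te_t$, where it equals $g_t(B_te_t)\le\rho\le\mathcal R^*$. For $p=2$ the ball is an ellipsoid.

(b) The ball is quadratically convex, and the stated norm equals $\max_{b\in\mathcal Y}\sum_th_tb_t^2$. Apply Theorem 8 and the bounds on $\kappa$.

(c) Let $v=v_te_t+r\in E_t$ and $a=|v_t|/B_t$. If $a>0$, put $\theta=a/\|v\|$. Then $\|v_te_t+\theta r\|\le2a$, so Lemma 1(a) gives $\theta g_t(v)\le4\rho a^2$. By Young's inequality,

$$g_t(v)\le4\rho a\|v\|\le8\rho a^p+8\rho\|v/2\|^q .\tag{8}$$

This also holds when $a=0$, since then $g_t(v)\le0$.

Clarkson's (1936) inequality and convexity give

$$\|z+v/2\|^q+\|v/2\|^q\le\Big(\frac{\|z+v\|^p+\|z\|^p}2\Big)^{q/p}\le\frac{\|z+v\|^q+\|z\|^q}2 .$$

Bounding $\|z+v/2\|^q$ below by its tangent at $z$ yields $D_\Psi(z+v,z)\ge8\rho\|v/2\|^q$. Each summand in (3) is nonnegative, so by (8) the $t$th one is at least

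$$\big[(y_t-z_t)^2-\mu_t|y_t-z_t|^p\big]_+ .$$

Lemma 14 in the appendix shows that $(y_t-\hat y_t)^2$ exceeds this by at most $34\mu_t|y_t|^p$. Summing, $\mathcal R_T\le4\rho\|y\|^q+272\rho\|y\|^p\le276\rho$. ■

### 4.2. The price of linearity

Let $\pi_p(T)$ be the supremum of $\mathcal R^{\rm lin}/\mathcal R^*$ over all dimensions, nonzero designs of length $T$, and weights.

**Theorem 10** *We have $\pi_1(T)=\pi_2(T)=1$. For a universal constant $c>0$,*

$$c\sqrt{\min\{p,\ln T\}}\le\pi_p(T)\le24\sqrt{\min\{p,2\ln(2T)\}}\qquad(2\le p\le\infty),$$

$$\pi_p(T)\ge c\,T^{(p-1)(2-p)/(2p)}\qquad(1<p<2).$$

Theorem 9 gives the upper bounds. The lower bounds use designs made of a *head* followed by a *tail*. The tail repeats its covariates many times, which contributes little regret but restricts the parameters $w$ that can fit the labels. A nonlinear learner exploits this restriction during the head. A linear learner cannot, because we make the head labels uncorrelated.

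**Lemma 11** *For every power of two $k$, there are a design with at most $e^{7k}$ rounds and a box for which $\mathcal R^{\rm lin}\ge k^2$ and $\mathcal R^*\le27k^{3/2}$.*

**Proof** Let $d=n=k^2$ and identify $\mathbb R^n$ with the $k\times k$ matrices. Let $W\in\{\pm1\}^{n\times n}$ be a Hadamard matrix, and put $\delta^2=1/(4^kn)$ and $N=4^kn^2$.

- The head has $n$ rounds. Its covariates are the rows of $W$, and $B_t=1$.
- The tail has $N$ rounds for each pair $\alpha,\alpha'\in\{\pm1\}^k$. These have covariate $\delta\alpha\alpha'^\top$, and $B_t=\delta$.

There are $k^2+16^kk^4\le e^{7k}$ rounds in all.

Every column of $X$ lies in the box and has least squares loss zero. Let $y$ be a uniformly random column. Its head has second moment matrix $WW^\top/n=I$. So a linear strategy has expected loss at least $1$ on each head round, and $\mathcal R^{\rm lin}\ge n$.

To bound $\mathcal R^*$, take any label martingale and use (2). Write $w_j$ for the rows of $w$, and let $\|w\|_\square=\max_{\alpha,\alpha'}\alpha^\top w\alpha'$. Maximizing over $\alpha$, averaging over $\alpha'$ and applying Khintchine's inequality gives $\|w\|_\square\ge\sum_j|w_j|/\sqrt2$. Set $a=X^\top\xi$ and $Z=\sqrt2\max_j|a_j|$. Then $\xi^\top Xw\le Z\|w\|_\square$.

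In the tail, $|m_t|\le\delta$. The $N$ rounds of the maximizing pair therefore give

$$|Xw-m|^2\ge N\delta^2(\|w\|_\square-1)_+^2=n(\|w\|_\square-1)_+^2 .$$

Maximizing over the value of $\|w\|_\square$ shows that (2) is at most $\mathbb E[2Z+Z^2/n]$.

Split $a=a'+a''$ into its head and tail contributions. By orthogonality, $\mathbb E|a''|^2\le4^kN\cdot\delta^2\cdot\delta^2n=n$. In the head, each $\xi_t$ is conditionally centered and confined to an interval of length $2$. Hoeffding's lemma and $W^\top W=nI$ give

$$\mathbb E\exp(\theta^\top a'_j)\le\exp(n|\theta|^2/2)\qquad\text{for all }\theta\in\mathbb R^k .$$

Integrating over $\theta\sim\mathcal N(0,I/(2n))$ gives $\mathbb E\exp(|a'_j|^2/(4n))\le2^{k/2}$. By Jensen's inequality,

$$\mathbb E\max_j|a'_j|^2\le4n\ln(k2^{k/2})\le4nk .$$

Hence $\mathbb EZ^2\le2(2\sqrt{nk}+\sqrt n)^2\le18k^3$, and $\mathcal R^*\le2\sqrt{18}\,k^{3/2}+18k\le27k^{3/2}$. ■

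**Lemma 12** *Let $1<p<2$. For every power of two $n$, there are a design with at most $3n^{q-1}$ rounds and weights for which $\mathcal R^{\rm lin}\ge c\,n^{1/p-1/2}\,\mathcal R^*$, where $c>0$ is universal.*

**Proof** Let $d=n$, let $W$ be an $n\times n$ Hadamard matrix, and put

$$K=\lfloor n^{q/2-1}\rfloor,\qquad N=\lceil n^{q-2}\rceil,\qquad\eta=(nK)^{-1/p},\qquad\delta^2=\eta\,n^{1/p}/N .$$

- The head has $n$ blocks of $K$ rounds. In block $j$ the covariate is $\eta$ times row $j$ of $W$, and $B_t=1$.
- The tail has $n$ blocks of $N$ rounds. In block $i$ the covariate is $\delta e_i$, and $B_t=\delta N^{1/p}$.

There are $n(K+N)\le3n^{q-1}$ rounds in all.

We bound $\rho$ with Lemma 1(b). For a round in head block $j$, let $\zeta$ equal $\eta W_{ji}/(\delta N)$ on tail block $i$ and vanish on the head. Both $|\zeta|^2$ and the dual norm of $\zeta$ equal $\eta n^{1/q}$. So $g_t\le3\eta n^{1/q}$ on $\mathcal Y\cap E_t$.

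For a tail round, let $\zeta$ equal $1/N$ on its block and vanish elsewhere. Then $|\zeta|^2=1/N$, the dual norm of $\zeta$ is $\delta$, and $|\sigma|\le\delta N^{1/p}$. Hence

$$g_t\le3\delta^2N^{1/p}=3\eta n^{1/p}N^{-1/q}\le3\eta n^{1/q}.$$

By Theorem 9(c), $\mathcal R^*\le828\,\eta n^{1/q}$.

Against linear strategies, draw $y$ from one of two laws with equal probability.

1. Take a uniformly random column of $X$. It has norm $2^{1/p}\le2$ and least squares loss zero.
2. Take $\lambda(e_s-e_t)$, where $(s,t)$ is a uniformly random pair of distinct rounds in a common head block and $\lambda^2=\eta^2nK(K-1)/2$. If $K=1$, take $y=0$.

Since $\lambda^2\le n^{1-2/p}K^{2/q}\le1$, the second law is also supported in $2\mathcal Y$.

For distinct rounds in one head block, $\mathbb Ey_sy_t$ is $\eta^2$ under the first law and $-\eta^2$ under the second. Across head blocks it is zero under both. So the head of the mixture has a diagonal second moment matrix, and a linear strategy loses at least its trace $nK\eta^2/2+\lambda^2$ in expectation. The expected least squares loss is at most $\lambda^2$, as $w=0$ is available under the second law.

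Halving the labels to bring them into $\mathcal Y$ gives

$$\mathcal R^{\rm lin}\ge nK\eta^2/8=\eta(nK)^{1/q}/8 .$$

The ratio is therefore at least a constant times $K^{1/q}\ge n^{1/2-1/q}/\sqrt2=n^{1/p-1/2}/\sqrt2$. ■

**Proof of Theorem 10** Appending rounds with $x_t=0$ changes neither $\mathcal R^*$ nor $\mathcal R^{\rm lin}$. Also $\pi_p(T)\ge1$, which covers the cases in which no $k$ or $n$ below exists.

For $p\ge2$, take the largest power of two $k$ with $7k\le\min\{p,\ln T\}$, and use the design and weights of Lemma 11. There are at most $e^p$ rounds, so the weighted $\ell_p$ ball lies between the box and the box scaled by $1/e$. Both regrets are monotone in the label set and scale quadratically with it. Hence $\pi_p(T)\ge\sqrt k/(27e^2)$.

For $1<p<2$, take the largest power of two $n$ with $3n^{q-1}\le T$. Then $n\ge\frac12(T/3)^{p-1}$, and Lemma 12 gives the claim. ■

## 5. Conclusion and open problems

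MM belongs to a family of strategies that predict by completing the label sequence under a convex penalty. On every design, linear members of this family come within $O(\sqrt{\min\{d,\log T\}})$ of the minimax regret for all sign-invariant, quadratically convex label balls. Among weighted $\ell_p$ balls, linear strategies achieve a factor independent of the design and horizon exactly when $p=1$ or $2\le p<\infty$. For $1<p<2$, a nonquadratic penalty followed by shrinkage achieves a universal constant.

Can an efficient strategy achieve a universal constant on every box? By Lemma 11 it would have to be nonlinear.

Does $M$ determine the minimax regret up to polylogarithmic factors for every sign-invariant norm? Our upper bound needs either quadratic convexity or a UMD estimate. In the latter case it does not provide an efficient strategy.

Finally, we do not know the exact exponent of $\pi_p(T)$ for $1<p<2$.

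## Appendix A. Two auxiliary inequalities

We use the following facts from Hytönen et al. (2016, Chapter 4). A norm and its dual have the same UMD constant. Passing to a quotient does not increase it. The constant of $\ell_p$ is $O(\max\{p,q\})$. Comparing with $\ell_p$ for $\max\{p,q\}$ of order $\log T$ shows that $\ell_1^T$ and $\ell_\infty^T$ have constants $O(\log T)$.

**Lemma 13** *Every sign-invariant norm has $\kappa\le\sqrt2\beta$. If it is also permutation invariant after rescaling the coordinates, then $\beta=O(\log^2T)$.*

**Proof** Choose a norming functional $\phi(\epsilon)$ for $\sum_t\epsilon_tv^t$, odd in $\epsilon$ and of dual norm at most $1$. Write $\phi=\sum_t\epsilon_t\psi^t$, where $\psi^t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Orthogonality and the coordinatewise Cauchy–Schwarz inequality give

$$\mathbb E\Big\|\sum_t\epsilon_tv^t\Big\|=\mathbb E\sum_t(\psi^t)^\top v^t\le\|S(v)\|\ \mathbb E\|S(\psi)\|_* .$$

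Apply (6) to the dual norm, with fresh signs, and then the UMD inequality for the differences $\epsilon_t\psi^t$. This gives $\mathbb E\|S(\psi)\|_*\le\sqrt2\beta$.

Rescaling does not change $\beta$, so for the second claim assume permutation invariance. Let $\|y\|_{(k)}$ be the sum of the $k$ largest $|y_t|$, and let $c_k=\|e_1+\dots+e_k\|/k$. Then

$$\max_kc_k\|y\|_{(k)}\le\|y\|\le\sum_{k=1,2,4,\dots\le T}c_k\|y\|_{(k)} .$$

The first inequality follows by averaging over permutations of the $k$ largest magnitudes. The second follows by grouping the entries whose ranks lie in $[k,2k)$.

Each $\|y\|_{(k)}=\min_u\{\|u\|_1+k\|y-u\|_\infty\}$ is a quotient norm of $\ell_1^T\oplus\ell_\infty^T$, so its UMD constant is $O(\log T)$. Summing over the $O(\log T)$ dyadic values of $k$ proves the claim. ■

**Lemma 14** *Let $1<p<2$, $\mu>0$, $z\in\mathbb R$ and $\hat y=\operatorname{sign}(z)(|z|-4\mu|z|^{p-1})_+$. For all $y\in\mathbb R$,*

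$$(y-\hat y)^2\le\big[(y-z)^2-\mu|y-z|^p\big]_++34\mu|y|^p .$$

**Proof** By symmetry, assume $z\ge0$.

Suppose first that $z^{2-p}\le4\mu$, so that $\hat y=0$. If $|y|\le z$, then $y^2\le4\mu|y|^p$. If $|y|>z$, then $z\le4\mu|y|^{p-1}$, and

$$y^2-(y-z)^2+\mu|y-z|^p\le2|y|z+4\mu|y|^p\le12\mu|y|^p .$$

Otherwise $\hat y=z-s$ with $s=4\mu z^{p-1}<z$, and $(y-\hat y)^2-(y-z)^2\le2sy-sz$. Using $|y-z|^p\le2|y|^p+2z^p$, we obtain

$$(y-\hat y)^2-(y-z)^2+\mu|y-z|^p\le2\mu|y|^p+2\mu z^{p-1}(4y-z).$$

The last term is positive only if $z<4y$, and it is then at most $2\mu(4y)^p\le32\mu y^p$. ■
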